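\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Oo}{\Omega^{\rm o}}
\newcommand{\tPi}{\widetilde{\Pi}}
\DeclareMathOperator{\rmint}{int}
\allowdisplaybreaks

\title{A deterministic barrier method for finding a curvature-aware second-order stationary point of nonconvex conic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth nonconvex function over a bounded affine section of a convex cone. Existing barrier methods for general cones reach a second-order condition that ignores the curvature of the feasible set and is vacuous at extreme points. We show that even exact local minimizers of the barrier subproblems can converge to a saddle point. We then formulate an approximate second-order condition that accounts for the curvature of an arbitrary convex set. On nondegenerate problems it yields the classical weak second-order condition with its sigma term.

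Our main result is a deterministic method that reaches this condition with tolerances $(\epsilon,\sqrt\epsilon)$, given any $\vartheta$-logarithmically homogeneous self-concordant barrier in $\bR^n$. It uses $\cO(\epsilon^{-3/2})$ gradient and Hessian evaluations, which is the optimal order, and $\tO((n\vartheta+n^2\sqrt\vartheta)\epsilon^{-3/2})$ Cholesky factorizations. These bounds require no nondegeneracy, strict complementarity or smoothness of the boundary. The main tool is an oracle that learns the relevant curvature from $\tO(n)$ projections. For semialgebraic cones and almost every linear perturbation of the objective, the outputs approach strict local minimizers as $\epsilon\to0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the conic constrained problem
\begin{equation}\label{prob}
\min_x\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\cK:Ax=b\}.
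\end{equation}
Here $f$ is smooth and possibly nonconvex, $A\in\bR^{m\times n}$ has rank $m$, and $\cK\subseteq\bR^n$ is a closed pointed convex cone. We assume that $\Omega$ is bounded and that a point $x^0\in\Oo=\Omega\cap\rmint\cK$ is known. The cone is accessed only through a $\vartheta$-logarithmically homogeneous self-concordant ($\vartheta$-LHSC) barrier $B$.

Without constraints, an $(\epsilon,\sqrt\epsilon)$-second-order stationary point (SOSP) is a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt\epsilon I$. It can be found in $\cO(\epsilon^{-3/2})$ iterations \cite{NP06,ROW20}, and this order is optimal \cite{CDHS20}. Such points are useful because they stay away from strict saddle points. On generic problems they therefore approach local minimizers.

The same rate was obtained for $\cK=\bR^n_+$ in \cite{BCY15,HLY19,OW21}, and for general cones by He and Lu \cite{HL23} and by Dvurechensky and Staudigl \cite{DS21,DS24}. He and Lu call $x\in\Oo$ an $(\epsilon_g,\epsilon_H)$-SOSP if, for some $\lambda$,
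\begin{equation}\label{HL}
\nabla f(x)+A^T\lambda\in\cK^*,\quad \|\nabla f(x)+A^T\lambda\|_x^*\le\epsilon_g,\quad
d^T\nabla^2f(x)d\ge-\epsilon_H\|d\|_x^2\ \ \forall d\in\ker A,
\end{equation}
where $\|\cdot\|_x$ and $\|\cdot\|^*_x$ are the local norms of $B$. Their exact condition is expressed through the limiting inverse of the Hessian of $B$.

For nonpolyhedral cones, these conditions no longer exclude strict saddle points. The exact condition tests only directions $d$ with $x\pm d\in\Omega$. In contrast, the classical weak second-order condition for the semidefinite cone, at a nondegenerate point $X$ with multiplier $Z\succeq0$, is
\begin{equation}\label{sigma}
\nabla^2f(X)[D,D]+2\langle Z,DX^\dagger D\rangle\ge0\quad\text{whenever } AD=0,\ U^TDU=0,
\end{equation}
where the columns of $U$ span $\ker X$ \cite{BS00,Sh97}. It includes the directions that rotate the range of $X$. The second summand, known as the sigma term, is the curvature of the cone in those directions. The question we address is whether conditions of this strength can be reached on general cones at the rate $\cO(\epsilon^{-3/2})$.

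Several earlier methods account for curvature. Arahata, Okuno and Takeda \cite{AOT21} gave interior-point methods for nonlinear semidefinite programs whose accumulation points satisfy the sigma-term condition under suitable assumptions. They also bound the number of iterations for each barrier subproblem. Their analysis uses the explicit form of $-\ln\det X$, and Proposition~\ref{prop:example} below shows that the underlying mechanism fails for general LHSC barriers.

Davis and Drusvyatskiy \cite{DD22} proved that randomly initialized proximal methods avoid active strict saddles. Rates for randomly perturbed methods followed in \cite{DDD22,HZ21}. The bounds of \cite{DDD22} assume that the Moreau envelope has a Lipschitz Hessian near every approximately critical point, and they depend on the constants in that assumption. More recently, randomized methods were developed for Goldstein second-order stationarity, an averaged notion that needs no such assumption \cite{GS26b,LPYZZ26}. Obstacles to reaching that notion deterministically are studied in \cite{GS26a}. Finally, the methods in \cite{MOJ18,NLR18} allow general convex sets, but they require nonconvex quadratic programming and test only line segments.

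We know of no deterministic method with a polynomial complexity bound that accounts for the curvature of a general convex set. This paper provides one. Its contributions are the following.
\begin{itemize}
\item We show that tightening the tolerances in \eqref{HL} is not enough. For an explicit LHSC barrier of the second-order cone, strict local minimizers of the barrier subproblems converge to a saddle point (Proposition~\ref{prop:example}).
\item We define an approximate \emph{curvature-aware SOSP} (CSOSP), using the smooth equations that hold between points of $\Omega$ and their normal vectors. In the limit it implies \eqref{sigma} and excludes active strict saddles (Proposition~\ref{prop:manifold}). On generic problems with a semialgebraic cone it implies strict local minimality (Theorem~\ref{thm:generic}).
\item We construct a deterministic oracle that, after $\tO(n)$ inexact projections, either finds descent or certifies the second-order inequality for all these equations at once (Theorem~\ref{thm:oracle}). The oracle is given none of the equations.
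\item We obtain a barrier method that finds an $(\epsilon,\sqrt\epsilon)$-CSOSP with $\cO(\epsilon^{-3/2})$ evaluations of $\nabla f$ and $\nabla^2f$, with no factor of $n$ or $\vartheta$, and with $\tO((n\vartheta+n^2\sqrt\vartheta)\epsilon^{-3/2})$ Cholesky factorizations (Theorems~\ref{thm:main} and \ref{thm:oper}). Its output also satisfies \eqref{HL}, with tolerances of the same order.
\end{itemize}

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:opt} develops the optimality conditions, Section~\ref{sec:method} presents the method, and Section~\ref{sec:complexity} proves its complexity bounds. The appendix shows that the analogous guarantee for all feasible arcs is NP-hard to achieve.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bB(p,r)$ for an open Euclidean ball, $\cK^*$ for the dual cone, and $\mathcal N_\Omega(x)$ for the normal cone of $\Omega$ at $x$. The local norms are $\|d\|_x=(d^T\nabla^2B(x)d)^{1/2}$ and $\|s\|_x^*=(s^T[\nabla^2B(x)]^{-1}s)^{1/2}$. The notation $\tO$ hides logarithmic factors. Operations are counted in exact arithmetic.

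\begin{assumption}\label{as}
The function $f$ is twice continuously differentiable near $\Omega$. For a known $L\ge1$ and all $x,y\in\Omega$,
\[
\|\nabla^2f(x)\|\le1/2,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|.
\]
\end{assumption}

The bound $1/2$ is a normalization, obtained by scaling $f$.

Recall that a $\vartheta$-LHSC barrier, with $\vartheta\ge1$, is a convex $C^3$ function on $\rmint\cK$ that tends to infinity at the boundary and satisfies $|D^3B(x)[d,d,d]|\le2\|d\|_x^3$ and $B(tx)=B(x)-\vartheta\ln t$.

\begin{lemma}\label{lem:barrier}
The following statements hold for every $x\in\rmint\cK$.
\begin{enumerate}[{\rm (i)}]
\item $\|\nabla B(x)\|_x^*=\|x\|_x=\sqrt\vartheta$.
\item If $\|d\|_x\le1$, then $x+d\in\cK$. If $\|s+\nabla B(x)\|_x^*\le1$, then $s\in\cK^*$.
\item If $\|d\|_x\le1/4$, then $x+d\in\rmint\cK$, $\nabla^2B(x)\preceq2\nabla^2B(x+d)$, and
$B(x+d)\le B(x)+\nabla B(x)^Td+\frac23\|d\|_x^2$.
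\item $B(\alpha x+w)\le B(x)+\vartheta\ln(1/\alpha)$ for all $\alpha>0$ and $w\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i)--(iii) are standard; see \cite{NN94} and \cite[Lemma~1 and its proof]{HL23}. By (ii), $-\nabla B$ takes values in $\cK^*$. Hence $B(\alpha x+w)\le B(\alpha x)$, which gives (iv).
\end{proof}

Let $\Pi$ be the Euclidean projection onto $\Omega$, and define
\begin{gather*}
\Gamma=\{(x,v):x\in\Omega,\ v\in\mathcal N_\Omega(x)\},\qquad q(x)=(x,-\nabla f(x)),\\
P(z)=(\Pi(z),z-\Pi(z)),\qquad \Psi(z)=\max_{x\in\Omega}\{z^Tx-\|x\|^2/2\}.
\end{gather*}
A point $x$ is a KKT point of \eqref{prob} exactly when $q(x)\in\Gamma$. The function $\Psi$ is convex, with $\nabla\Psi=\Pi$. The map $P$ takes values in $\Gamma$, and it is nonexpansive because $\Pi$ is firmly nonexpansive. The variational inequality for $\Pi$ gives
\begin{equation}\label{proj}
\|y-\Pi(y-s)\|^2\le s^T(y-\Pi(y-s))\qquad\forall y\in\Omega,\ s\in\bR^n.
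\end{equation}

Our method uses only inexact projections. For an accuracy $\eta\ge0$, let $\tPi(z)\in\Omega$ satisfy $\|\tPi(z)-z\|^2\le\|\Pi(z)-z\|^2+\eta^2$. Put $\widetilde P(z)=(\tPi(z),z-\tPi(z))$ and $\widetilde\Psi(z)=z^T\tPi(z)-\|\tPi(z)\|^2/2$. Then
\begin{equation}\label{inexact}
\|\tPi(z)-\Pi(z)\|\le\eta,\qquad \|\widetilde P(z)-P(z)\|\le\sqrt2\eta,\qquad 0\le\Psi(z)-\widetilde\Psi(z)\le\eta^2/2.
\end{equation}

For a symmetric $n\times n$ matrix $H$, define a quadratic form on $\bR^{2n}$ by
\begin{equation}\label{form}
\cC_H(\xi)=\xi_2^TH\xi_2-\xi_1^T\xi_2,\qquad \xi=(\xi_1,\xi_2).
\end{equation}
Its symmetric matrix has norm at most $\|H\|+1/2$.

The next lemma underlies both the optimality condition and the algorithm. It says that a vector $\xi$ with $\cC_H(\xi)<0$ yields feasible descent unless it fails to be nearly orthogonal to some short secant of $\Gamma$.

Let $g$ be a quadratic function with Hessian $H$, where $\|H\|\le1$. Let $y\in\Omega$, $\rho>0$ and $\|\xi\|\le1$. For $\sigma\in\{1,-1\}$ and $\theta\in[0,1]$, set
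\begin{equation}\label{setup}
\begin{gathered}
Q=I-H,\qquad z=y-\nabla g(y),\qquad u=\xi_2,\qquad h=\xi_2-\xi_1,\\
z_\sigma(\theta)=z+\sigma\rho\,(Qu-(1-\theta)h),\qquad
\psi_\sigma(\theta)=\frac\sigma\rho\,\xi^T\big(P(z_\sigma(\theta))-P(z)\big),\\
F_\sigma(\theta)=\theta u^T(Qu-h)+\frac{\theta^2}2u^Th+\frac{\sigma\theta}\rho h^T\Pi(z)-\frac{\Psi(z_\sigma(\theta))}{\rho^2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:secant}
With the notation \eqref{setup}, the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $\|z_\sigma(\theta)-z\|\le(2+\sqrt2)\rho$, the function $\psi_\sigma$ is $\sqrt2$-Lipschitz, and $F_\sigma'=\psi_\sigma$.
\item The points $x_\sigma=\tPi(z_\sigma(1))$ satisfy
\begin{equation}\label{secant}
g(x_1)+g(x_{-1})-2g(y)\le\rho^2\Big(\cC_H(\xi)+\sum_{\sigma}\int_0^1\psi_\sigma(\theta)\,d\theta\Big)+\eta^2.
\end{equation}
\end{enumerate}
\end{lemma}

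\begin{proof}
(i) The first two claims follow from $\|Q\|\le2$, $\|h\|\le\sqrt2$ and the nonexpansiveness of $P$. The third follows from $\nabla\Psi=\Pi$ and
\[
\xi^T(P(z')-P(z))=u^T(z'-z)-h^T(\Pi(z')-\Pi(z))\qquad\forall z'\in\bR^n.
\]

(ii) We use the forward-backward envelope \cite{PB13} of $g$,
\begin{equation}\label{fbe}
E(w)=\min_{x\in\Omega}\Big\{g(w)+\nabla g(w)^T(x-w)+\tfrac12\|x-w\|^2\Big\}=g(0)+\tfrac12w^TQw-\Psi(w-\nabla g(w)).
\end{equation}
Clearly $E\le g$ on $\Omega$. Since $H\preceq I$, the expression in braces is at least $g(x)$. For $w=y+\sigma\rho u$ we have $w-\nabla g(w)=z_\sigma(1)$, so $x_\sigma$ attains the minimum to within $\eta^2/2$. Therefore
\begin{align}
g(x_1)+g(x_{-1})-2g(y)-\eta^2&\le E(y+\rho u)+E(y-\rho u)-2E(y)\nonumber\\
&=\rho^2u^TQu-\sum_\sigma\big[\Psi(z_\sigma(1))-\Psi(z)\big].\label{sec1}
\end{align}
The midpoint of $z_1(0)$ and $z_{-1}(0)$ is $z$. Convexity of $\Psi$ and statement (i) thus give
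\[
\sum_\sigma\big[\Psi(z_\sigma(1))-\Psi(z)\big]\ge\sum_\sigma\big[\Psi(z_\sigma(1))-\Psi(z_\sigma(0))\big]
=\rho^2\Big(2u^TQu-u^Th-\sum_\sigma\int_0^1\psi_\sigma\Big).
\]
Substituting this into \eqref{sec1} and using $u^Th-u^TQu=\cC_H(\xi)$ proves \eqref{secant}.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

This section first identifies what the barrier Hessian misses. It then introduces exact and approximate CSOSPs and relates them to saddle points and local minimizers.

\subsection{Limitations of the barrier Hessian}

The exact condition in \cite[Theorem~4]{HL23} requires $\nabla^2f(x^*)$ to be positive semidefinite on $\ker A\cap\operatorname{range}M$, where $M$ is a limit of $[\nabla^2B(x^k)]^{-1}$ as $x^k\to x^*$. By \cite[Theorem~2]{HL23}, every sufficiently short vector $d$ in that subspace satisfies $x^*\pm d\in\Omega$. The condition is therefore vacuous at every extreme point of $\Omega$.

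For a concrete instance, let $\cK=\{(t,y)\in\bR\times\bR^2:t\ge\|y\|\}$ with the constraint $t=1$. Ignoring the normalization in Assumption~\ref{as}, take
\[
f(t,y)=-y_1-ay_2^2/2,\qquad a>1.
\]
The point $x^*=(1,1,0)$ is a KKT point. It is also a strict local maximizer along the boundary circle, because $f(1,\cos\theta,\sin\theta)=-1-(a-1)\theta^2/2+\cO(\theta^4)$.

\begin{proposition}\label{prop:example}
Let $x_r=(1,r,0)$ for $r\in(0,1)$, and let $B_0(t,y)=-\ln(t^2-\|y\|^2)$.
\begin{enumerate}[{\rm (i)}]
\item For the barrier $B_0$, the point $x_r$ satisfies \eqref{HL} with $(\epsilon_g,\epsilon_H)=(\sqrt2\mu,a\mu)$, where $\mu=(1-r^2)/(2r)$.
\item The function $B_1(t,y)=6B_0(t,y)+\ln(t^2-y_1^2)$ is a $10$-LHSC barrier for $\cK$. If $a\le6/5$, then $x_r$ is a strict local minimizer of $f+\mu B_1$ on $\Oo$ for $\mu=(1-r^2)/(10r)$.
\end{enumerate}
In both cases $x_r\to x^*$ as $\mu\to0$.
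\end{proposition}

\begin{proof}
(i) The point $x_r$ is stationary for $f+\mu B_0$ on $\Oo$. Hence $\nabla f(x_r)+A^T\lambda=-\mu\nabla B_0(x_r)$ for some $\lambda$, and Lemma~\ref{lem:barrier} gives the first two conditions. For $d=(0,d_1,d_2)$ we have $\|d\|_{x_r}^2\ge2d_2^2/(1-r^2)\ge d_2^2/\mu$, which gives the third.

(ii) Identify $(t,y)$ with the symmetric matrix $X$ having diagonal entries $t\pm y_1$ and off-diagonal entry $y_2$. Then $B_1=-6\ln\det X+\ln X_{11}+\ln X_{22}$. For a direction $D$, let $\omega=\|X^{-1/2}DX^{-1/2}\|_F$. Since $-\omega X\preceq D\preceq\omega X$, we have $|D_{ii}|\le\omega X_{ii}$. The second derivative of $B_1$ along $D$ is therefore at least $4\omega^2$, and the third has absolute value at most $16\omega^3=2(4\omega^2)^{3/2}$. Moreover, $B_1\ge5B_0$, and $B_1$ is logarithmically homogeneous with parameter $10$. So it is a $10$-LHSC barrier.

At $x_r$, the gradient of $f+\mu B_1$ with respect to $y$ is $(-1+10\mu r/(1-r^2),0)=0$. The Hessian is diagonal. Its first entry is positive, and its second is $-a+12\mu/(1-r^2)=-a+6/(5r)>0$.
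\end{proof}

\subsection{Curvature-aware stationary points}

A general convex set has no formula for its curvature. However, its points and normal vectors may satisfy smooth equations, such as the complementarity equation $XZ=0$ for the semidefinite cone. We use all such equations.

\begin{definition}[{\bf relation}]
A \emph{relation} on an open ball $\bB\subset\bR^{2n}$ is a differentiable function $\Phi:\bB\to\bR$ such that $\Phi=0$ on $\Gamma\cap\bB$, $\|\nabla\Phi\|\le1$, and $\nabla\Phi$ is $1$-Lipschitz.
\end{definition}

Any $C^2$ function that vanishes on $\Gamma$ near a point becomes a relation after scaling and restriction to a small ball. Taylor's formula shows that every relation satisfies
\begin{equation}\label{flat}
|\nabla\Phi(p)^T(p'-p)|\le\|p'-p\|^2/2\qquad\forall p,p'\in\Gamma\cap\bB.
\end{equation}

\begin{theorem}[{\bf second-order optimality condition}]\label{thm:nec}
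If $x^*$ is a local minimizer of \eqref{prob}, then $q(x^*)\in\Gamma$, and
\begin{equation}\label{exact}
\cC_{\nabla^2f(x^*)}\big(\nabla\Phi(q(x^*))\big)\ge0\quad\text{for every relation $\Phi$ on a ball centered at $q(x^*)$.}
\end{equation}
\end{theorem}

\begin{proof}
The first claim is the usual first-order condition. Fix $\tau\in(0,1/2]$, and let $g$ be the quadratic Taylor polynomial of $f$ at $x^*$ plus $\tau\|\cdot-x^*\|^2/2$. Then $x^*$ is a local minimizer of $g$ on $\Omega$. Apply Lemma~\ref{lem:secant} with $y=x^*$, $\xi=\nabla\Phi(q(x^*))$ and $\eta=0$. Here $P(z)=q(x^*)$, so \eqref{flat} gives $\psi_\sigma=\cO(\rho)$ uniformly in $\theta$. Also $x_\sigma\to x^*$ as $\rho\to0$, so the left side of \eqref{secant} is eventually nonnegative. Letting $\rho\to0$ and then $\tau\to0$ proves \eqref{exact}.
\end{proof}

We call a KKT point satisfying \eqref{exact} a \emph{CSOSP}. Both $\nabla\Phi$ and $-\nabla\Phi$ are regular normals to $\Gamma$, so Theorem~\ref{thm:nec} is a two-sided special case of known necessary conditions in terms of regular coderivatives \cite{KKMP25}. What is new here is the following quantitative version and the fact that it can be attained efficiently.

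\begin{definition}[{\bf $(\epsilon_g,\epsilon_H)$-CSOSP}]\label{def:approx}
A point $x\in\Omega$ is an $(\epsilon_g,\epsilon_H)$-CSOSP of \eqref{prob} if
\begin{align}
&\nabla f(x)^T(y-x)\ge-\epsilon_g\max\{1,\|y-x\|\}\quad\text{for all }y\in\Omega,\label{first}\\
&\cC_{\nabla^2f(x)}\big(\nabla\Phi(q(x))\big)\ge-\epsilon_H\quad\text{for every relation $\Phi$ on }\bB(q(x),\epsilon_H).\label{second}
\end{align}
\end{definition}

\begin{remark}\label{rem:fields}
\begin{enumerate}[{\rm (i)}]
\item Condition \eqref{first} is the standard first-order test over feasible steps of length at most one (see \cite{NLR18}). If the definition is applied to $\Omega=\bR^n$, the relations $\Phi(x,v)=u^Tv$ recover the unconstrained conditions.
\item Let $V$ be a $C^2$ vector field, and let $\Phi(x,v)=v^TV(x)$. Then
\begin{equation}\label{field}
\cC_{\nabla^2f(x)}\big(\nabla\Phi(q(x))\big)=V(x)^T\nabla^2f(x)V(x)+\nabla f(x)^TDV(x)V(x),
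\end{equation}
which is the second derivative of $f$ along the flow of $V$. If this flow preserves $\Omega$ in both time directions, then $\Phi$ vanishes on $\Gamma$. Thus \eqref{second} controls all such flows simultaneously.
\item For example, on $\Omega=\{X\succeq0:\operatorname{tr}X=1\}$ one may take $V(X)=RX+XR^T-2\operatorname{tr}(RX)X$ with $\|R\|_F\le1$. For $\epsilon_H\le1$, the second derivative \eqref{field} is then at least $-c(1+\|\nabla f(X)\|_F)^2\epsilon_H$, where $c$ is an absolute constant. This bound involves no eigenvalue gap of $X$.
\end{enumerate}
\end{remark}

The next result connects \eqref{exact} with the classical theory.

\begin{proposition}\label{prop:manifold}
Let $x^*$ be a CSOSP. Let $G$ be a $C^3$ map defined near $x^*$ whose Jacobian has constant rank, and put $\cM=\{x:G(x)=G(x^*)\}$. Suppose that one of the following holds.
\begin{enumerate}[{\rm (a)}]
\item Near $x^*$, the set $\Omega$ coincides with $G^{-1}(S)$ for some set $S$.
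\item $\cM\subseteq\Omega$, and every $(x,v)\in\Gamma$ near $q(x^*)$ has $x\in\cM$.
\end{enumerate}
Then $(f\circ c)''(0)\ge0$ for every $C^2$ curve $c$ in $\cM$ with $c(0)=x^*$.
\end{proposition}

\begin{proof}
Let $u=c'(0)$, and let $V(x)$ be the orthogonal projection of $u$ onto $\ker DG(x)$. By constant rank, $V$ is $C^2$, and $V(x^*)=u$. Take $(x,v)\in\Gamma$ near $q(x^*)$. In either case, the level set of $G$ through $x$ is locally a manifold contained in $\Omega$, with tangent space $\ker DG(x)$. Hence $v\perp\ker DG(x)$, and a multiple of $v^TV(x)$ is a relation. By \eqref{exact} and \eqref{field},
\[
u^T\nabla^2f(x^*)u+\nabla f(x^*)^TDV(x^*)u\ge0.
\]
Differentiating $G(c(t))=G(x^*)$ twice and $DG(x)V(x)=0$ once shows that $c''(0)-DV(x^*)u\in\ker DG(x^*)$. This vector is orthogonal to $\nabla f(x^*)$, so the left side above equals $(f\circ c)''(0)$.
\end{proof}

Case (a) covers $C^3$-cone reducible constraints under nondegeneracy \cite{BS00}, or under a weak constant rank condition of the kind used in \cite{FHM23}. It does not need strict complementarity. For the semidefinite cone, let $G(X)$ consist of $AX$ and the Schur complement of the block of $X$ corresponding to the range of $X^*$. A curve in $\cM$ with velocity $D$ then satisfies $U^Tc''(0)U=2U^TD(X^*)^\dagger DU$, and the conclusion is \eqref{sigma}. Case (b) says that $\cM$ is an identifiable manifold. It excludes the active strict saddles of \cite{DD22} whose active manifold is $C^3$.

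\subsection{Saddle points and local minimizers}

For $\kappa\in(0,1]$, call a KKT point $x^*$ a \emph{$\kappa$-saddle} if some relation $\Phi$ on $\bB(q(x^*),\kappa)$ satisfies $\cC_{\nabla^2f(x^*)}(\nabla\Phi(q(x^*)))\le-\kappa$. Every KKT point that is not a CSOSP is a $\kappa$-saddle for some $\kappa$.

\begin{proposition}\label{prop:saddle}
If $\epsilon_H\le\kappa/2$, then every $(\epsilon_g,\epsilon_H)$-CSOSP is at distance at least $\kappa/(10L)$ from every $\kappa$-saddle. Consequently, every limit of $(\epsilon_g,\epsilon_H)$-CSOSPs with $\epsilon_g,\epsilon_H\to0$ is a CSOSP.
\end{proposition}

\begin{proof}
Let $x^*$ and $\Phi$ be as above, and let $x\in\Omega$ satisfy $\delta=\|x-x^*\|<\kappa/(10L)$. Then $\|q(x)-q(x^*)\|\le3\delta/2$, so $\Phi$ restricts to a relation on $\bB(q(x),\epsilon_H)$. The matrix of $\cC_{\nabla^2f(x^*)}$ has norm at most one. Therefore
\[
\cC_{\nabla^2f(x)}\big(\nabla\Phi(q(x))\big)\le-\kappa+3\delta+L\delta<-\kappa/2,
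\]
and $x$ violates \eqref{second}. The last assertion follows because \eqref{first} makes every such limit a KKT point.
\end{proof}

The next theorem restores, for cones, the link between second-order stationarity and local minimality. Its proof uses the type of genericity argument found in \cite{DIL16,DD22}.

\begin{theorem}[{\bf generic local minimality}]\label{thm:generic}
Suppose that $\cK$ is semialgebraic or, more generally, definable in an o-minimal structure. For almost every $c\in\bR^n$, the problem of minimizing $f_c(x)=f(x)-c^Tx$ over $\Omega$ has the following properties.
\begin{enumerate}[{\rm (i)}]
\item Its CSOSPs are exactly its local minimizers, and all of them are strict.
\item There are $\epsilon_0,C>0$ such that, for $\epsilon<\epsilon_0$, every $(\epsilon,\sqrt\epsilon)$-CSOSP lies within distance $C\sqrt\epsilon$ of a strict local minimizer.
\end{enumerate}
\end{theorem}

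\begin{proof}
The map $\Pi$ is definable, so it is $C^2$ outside a closed null set $\mathcal Z$ \cite{vdDM96}. The normal map $T(z)=\nabla f(\Pi(z))+z-\Pi(z)$ is Lipschitz, and it is $C^1$ outside $\mathcal Z$. Hence $T(\mathcal Z)$ is null. By Sard's theorem, so is the set of critical values of $T$ on the complement of $\mathcal Z$. Fix $c$ outside both sets.

The KKT points of $f_c$ are the points $\Pi(z^*)$ with $T(z^*)=c$. The solutions $z^*$ form a compact set and are isolated, so there are finitely many.

(i) Local minimizers are CSOSPs by Theorem~\ref{thm:nec}. Conversely, let $x^*=\Pi(z^*)$ be a CSOSP. Put $H=\nabla^2f(x^*)$, $Q=I-H\succ0$ and $J=D\Pi(z^*)=\nabla^2\Psi(z^*)\succeq0$.

For each $h$, the function $h^T(\Pi(x+v)-x)$ vanishes on $\Gamma$. It is $C^2$ near $P(z^*)$, and its gradient there is $((J-I)h,Jh)$. Thus \eqref{exact} gives $J-JQJ\succeq0$. Moreover, $J-JQJ=J\,DT(z^*)$ has the same rank as $J$, so it is positive definite on the range of $J$. It follows that $J^{1/2}QJ^{1/2}\prec I$. Equivalently, $Q^{1/2}JQ^{1/2}\prec I$, that is, $Q-QJQ\succ0$.

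Let $g$ be the quadratic Taylor polynomial of $f_c$ at $x^*$, and let $E$ be its envelope \eqref{fbe}. Then $E(x^*)=g(x^*)$, $\nabla E(x^*)=0$ and $\nabla^2E(x^*)=Q-QJQ\succ0$. Since $g\ge E$ on $\Omega$, the function $g$ grows at least quadratically on $\Omega$ near $x^*$. The same is therefore true of $f_c$.

(ii) Let $x$ be an $(\epsilon,\sqrt\epsilon)$-CSOSP with $\epsilon<1$, and put $z=x-\nabla f_c(x)$. By \eqref{proj} and \eqref{first}, $\|x-\Pi(z)\|\le\sqrt\epsilon$. Hence $\|T(z)-c\|\le\frac32\sqrt\epsilon$. For small $\epsilon$, compactness and the inverse function theorem place $z$ within $\cO(\sqrt\epsilon)$ of some $z^*$. Then $x$ is within $\cO(\sqrt\epsilon)$ of the KKT point $\Pi(z^*)$. Since there are finitely many KKT points, Proposition~\ref{prop:saddle} shows that this one is a CSOSP when $\epsilon$ is small enough. Statement (i) completes the proof.
\end{proof}

\section{A curvature-aware barrier method}\label{sec:method}

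The method combines barrier steps on a quadratic model with a curvature oracle, which replaces the minimum eigenvalue oracle of \cite{HL23,ROW20}. Subsection~\ref{sec:probe} shows how to test one candidate for the gradient of a relation. Subsection~\ref{sec:oracle} builds the oracle from this test, and Subsection~\ref{sec:alg} states the method.

In the first two subsections, $g$ is a quadratic function with Hessian $H$, $\|H\|\le1$, $y\in\Omega$, and $z=y-\nabla g(y)$. The parameters satisfy
\begin{equation}\label{param}
0<\gamma\le1,\qquad N=8n\log_2(34/\gamma),\qquad 0<\rho\le\frac{\gamma}{36\sqrt N},\qquad \eta=\frac{\rho^2}{20}.
\end{equation}
In particular, $\eta/\rho\le\gamma/200$.

\subsection{A probing procedure}\label{sec:probe}

Let $\widetilde F_\sigma$ be the function $F_\sigma$ of \eqref{setup} with $\Pi$ and $\Psi$ replaced by $\tPi$ and $\widetilde\Psi$. Once $\tPi(z)$ is known, each value of $\widetilde F_\sigma$ costs one inexact projection. Algorithm~\ref{alg:probe} returns either a descent point (DESC) or a scaled secant of $\Gamma$ (SEC).

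\begin{algorithm}[ht]
\caption{A probing procedure}\label{alg:probe}
\textit{Input}: $g$, $y$, $\gamma$, $\rho$, and a unit vector $\xi\in\bR^{2n}$ with $\cC_H(\xi)\le-\gamma$.
\begin{enumerate}
\item If one of the points $x_\sigma=\tPi(z_\sigma(1))$ satisfies $g(x_\sigma)\le g(y)-\gamma\rho^2/8$, return it with type DESC.
\item Choose $\sigma$ to maximize $\widetilde F_\sigma(1)-\widetilde F_\sigma(0)$. Starting from $[0,1]$, bisect $\lceil\log_2(32/\gamma)\rceil$ times. Each time, keep a half on which the increment of $\widetilde F_\sigma$ is largest.
\item Let $\theta$ be the left endpoint of the last interval. Return $s=(\widetilde P(z_\sigma(\theta))-\widetilde P(z))/\rho$ with type SEC.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:probe}
Suppose that Algorithm~\ref{alg:probe} returns $s$ with type SEC. Then the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $\|s\|\le4$ and $|\xi^Ts|\ge|\cC_H(\xi)|/6$.
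\item $|\nabla\Phi(P(z))^Ts|\le6\rho$ for every relation $\Phi$ on $\bB(P(z),4\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{inexact}, $s$ is within $2\sqrt2\eta/\rho$ of $(P(z_\sigma(\theta))-P(z))/\rho$, whose norm is at most $2+\sqrt2$. This gives $\|s\|\le4$. Together with \eqref{flat}, it also gives
\[
|\nabla\Phi(P(z))^Ts|\le\tfrac12(2+\sqrt2)^2\rho+2\sqrt2\eta/\rho\le6\rho,
\]
which is (ii).

Let $\nu=-\cC_H(\xi)\ge\gamma$. Since Step 1 did not return, \eqref{secant} yields
\[
\sum_\sigma\big[F_\sigma(1)-F_\sigma(0)\big]\ge\nu-\gamma/4-\eta^2/\rho^2\ge\nu/2.
\]
By \eqref{inexact}, the difference quotients of $F_\sigma$ and $\widetilde F_\sigma$ on any interval of length at least $\gamma/64$ differ by at most
\[
\frac{\sqrt2\eta}\rho+\frac{32\eta^2}{\gamma\rho^2}\le\frac\gamma{100}.
\]
For the selected $\sigma$, the difference quotient of $\widetilde F_\sigma$ on $[0,1]$ is therefore at least $\nu/4-\gamma/100$. Bisection does not decrease this quotient.

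The last interval has length between $\gamma/64$ and $\gamma/32$, so the mean of $\psi_\sigma$ on it is at least $\nu/4-\gamma/50$. Since $\psi_\sigma$ is $\sqrt2$-Lipschitz,
\[
\sigma\xi^Ts\ge\psi_\sigma(\theta)-\frac{2\sqrt2\eta}{\rho}
\ge\frac\nu4-\Big(\frac1{50}+\frac{\sqrt2}{32}+\frac{\sqrt2}{100}\Big)\gamma\ge\frac\nu6.\qedhere
\]
\end{proof}

\subsection{A curvature oracle}\label{sec:oracle}

A probe that finds no descent still gives information. Its secant has a substantial inner product with the rejected candidate, but is nearly orthogonal to the gradient of every relation. Penalizing this inner product discourages similar candidates while barely affecting true relations. Algorithm~\ref{alg:oracle} accumulates these penalties.

\begin{algorithm}[ht]
\caption{A curvature oracle}\label{alg:oracle}
\textit{Input}: $g$, $y$, $\gamma$, $\rho$. Set $G_0=\gamma I\in\bR^{2n\times2n}$. For $j=0,1,2,\ldots$:
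\begin{enumerate}
\item If the form $\cC_H(\xi)+\xi^TG_j\xi$ is positive definite, return CERT.
\item Otherwise, take a unit vector $\xi$ with $\cC_H(\xi)+\xi^TG_j\xi\le0$, and call Algorithm~\ref{alg:probe}.
\item If it returns a point of type DESC, return that point. If it returns a secant $s_j$, set $G_{j+1}=G_j+(36/\gamma)s_js_j^T$.
\end{enumerate}
\end{algorithm}

A Cholesky factorization either verifies the test in Step 1 or supplies the vector needed in Step 2. We bound the number of rounds by a determinant argument familiar from online learning (e.g., \cite{APS11}).

\begin{theorem}\label{thm:oracle}
Algorithm~\ref{alg:oracle} stops after at most $N+1$ rounds, having used $\cO(n\log^2(2/\gamma))$ inexact projections. One of the following holds.
\begin{enumerate}[{\rm (i)}]
\item It returns $x\in\Omega$ with $g(x)\le g(y)-\gamma\rho^2/8$ and $\|x-\Pi(z)\|\le2\rho+\eta$.
\item It returns CERT, and $\cC_H(\nabla\Phi(P(z)))\ge-2\gamma$ for every relation $\Phi$ on $\bB(P(z),4\rho)$.
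\end{enumerate}
\end{theorem}

\begin{proof}
In Step 2 we have $\nu:=-\cC_H(\xi)\ge\xi^TG_j\xi\ge\gamma$, so the input to Algorithm~\ref{alg:probe} is valid. If a secant is returned, Lemma~\ref{lem:probe}(i) and the Cauchy--Schwarz inequality give
\[
\frac{\det G_{j+1}}{\det G_j}=1+\frac{36}\gamma s_j^TG_j^{-1}s_j\ge1+\frac{36}\gamma\,\frac{(\xi^Ts_j)^2}{\xi^TG_j\xi}\ge1+\frac\nu\gamma\ge2.
\]
After $j$ secants, therefore, $\det G_j\ge2^j\gamma^{2n}$, while $\operatorname{tr}G_j\le2n\gamma+576j/\gamma$. Put $t=j/(2n)$. The arithmetic-geometric mean inequality and the bound $1+t\le2^{1+t/2}$ imply
\[
2^t\le1+576t/\gamma^2\le1152\cdot2^{t/2}/\gamma^2.
\]
Hence $t\le4\log_2(34/\gamma)$, that is, $j\le N$. Each round uses $\cO(\log(2/\gamma))$ projections, which proves the counts.

A point of type DESC satisfies (i), because $\|z_\sigma(1)-z\|\le2\rho$. Suppose instead that CERT is returned in round $j$, and let $\zeta=\nabla\Phi(P(z))$. By Step 1, Lemma~\ref{lem:probe}(ii) and \eqref{param},
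\[
\cC_H(\zeta)\ge-\gamma\|\zeta\|^2-\frac{36}\gamma\sum_{i<j}(\zeta^Ts_i)^2\ge-\gamma-\frac{36^2N\rho^2}\gamma\ge-2\gamma.\qedhere
\]
\end{proof}

\subsection{A barrier method for problem \eqref{prob}}\label{sec:alg}

Given $\epsilon\in(0,1)$, set
\begin{equation}\label{param2}
\gamma=\frac{\sqrt\epsilon}8,\qquad r=\frac\gamma L,\qquad \rho=\frac r{36\sqrt N},\qquad \alpha=\frac\gamma{200},\qquad \mu=\frac{\gamma\rho^2}{32\vartheta\ln(1/\alpha)},
\end{equation}
with $N$ and $\eta$ as in \eqref{param}. For a center $a\in\Omega$, define the damped model
\[
g_a(x)=f(a)+\nabla f(a)^T(x-a)+\tfrac12(x-a)^T(\nabla^2f(a)+\gamma I)(x-a).
\]
Its Hessian has norm at most one. Algorithm~\ref{alg:main} keeps the same model until the iterate has moved a distance $r$ from its center.

\begin{algorithm}[ht]
\caption{A curvature-aware barrier method for \eqref{prob}}\label{alg:main}
\textit{Input}: $\epsilon\in(0,1)$, $x^0\in\Oo$, $L$, $\vartheta$. Set $a=x^0$. For $k=0,1,2,\ldots$:
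\begin{enumerate}
\item \textbf{Model.} If $\|x^k-a\|\ge r$, reset $a=x^k$. Let $g=g_a$, $H=\nabla^2g$ and $\phi_k=g+\mu B$.
\item \textbf{Direction.} Let $W=H+2\mu\nabla^2B(x^k)$.
\begin{enumerate}[(a)]
\item If $W$ is not positive definite on $\ker A$, choose $d^k\in\ker A$ with $\|d^k\|_{x^k}=1/4$, $(d^k)^TWd^k\le0$ and $\nabla\phi_k(x^k)^Td^k\le0$. The type is NC.
\item Otherwise, compute
\[
\widehat d=\mathop{\rm argmin}_{d\in\ker A}\Big\{\nabla\phi_k(x^k)^Td+\tfrac12d^T\big(H+3\mu\nabla^2B(x^k)\big)d\Big\},
\]
and set $d^k=\widehat d/\max\{1,4\|\widehat d\|_{x^k}\}$. The type is SHORT if $\|\widehat d\|_{x^k}\le1/4$, and LONG otherwise.
\end{enumerate}
\item \textbf{Step.} Let $\tau_k$ be the largest $\tau\in[0,1]$ with $\|x^k+\tau d^k-a\|\le r$. Set $y^k=x^k+\tau_kd^k$.
\item \textbf{Curvature test.} If the type is SHORT and $\|y^k-a\|<r$, call Algorithm~\ref{alg:oracle} with $(g,y^k,\gamma,\rho)$.
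\begin{enumerate}[(a)]
\item If it returns CERT, output $y^k$ and stop.
\item If it returns a point $x$, set $x^{k+1}=(1-\alpha)x+\alpha y^k$.
\end{enumerate}
If the oracle is not called, set $x^{k+1}=y^k$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Step 2 is a direct-factorization version of the damped Newton and negative curvature steps in \cite{HL23,ROW20}. As in Ye's method for quadratic programming \cite{Ye98}, working with an exactly quadratic function permits steps of constant length in the local norm. Step 4 is the new ingredient. The method solves no nonconvex subproblem, and it solves the projection problems only approximately.
\end{remark}

\section{Complexity results}\label{sec:complexity}

We now bound the work of Algorithm~\ref{alg:main} under Assumption~\ref{as}. The bounds involve
\begin{equation}\label{Delta}
\Delta=f(x^0)-\min_\Omega f+\frac\epsilon\vartheta\Big(B(x^0)-\inf_{\Oo}B\Big).
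\end{equation}
This quantity is finite because $B$ is convex and $\Omega$ is bounded. The last term vanishes if $x^0$ is the analytic center of $\Omega$.

\subsection{Iteration complexity}

The first lemma describes the barrier step.

\begin{lemma}\label{lem:step}
Suppose that $x^k\in\Oo$. Then $y^k\in\Oo$ and $\phi_k(y^k)\le\phi_k(x^k)$. Moreover, the following statements hold when $\tau_k=1$.
\begin{enumerate}[{\rm (i)}]
\item If the type is NC or LONG, then $\phi_k(y^k)\le\phi_k(x^k)-\mu/48$.
\item If the type is SHORT, then $H+4\mu\nabla^2B(y^k)$ is positive semidefinite on $\ker A$, and
\begin{equation}\label{gap}
\nabla g(y^k)^T(x-y^k)\ge-\rho^2/16\quad\forall x\in\Omega,\qquad \|y^k-\Pi(y^k-\nabla g(y^k))\|\le\rho/4.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:barrier}(iii), every $d\in\ker A$ with $\|d\|_{x^k}\le1/4$ satisfies $x^k+d\in\Oo$ and
\begin{equation}\label{upper}
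\phi_k(x^k+d)-\phi_k(x^k)\le\nabla\phi_k(x^k)^Td+\tfrac12d^THd+\tfrac23\mu\|d\|_{x^k}^2.
\end{equation}
For type NC, the right side at $d=\tau_kd^k$ is at most $-\mu\|d\|_{x^k}^2/3=-\tau_k^2\mu/48$.

For the other types, write $y^k=x^k+t\widehat d$ with $t\in[0,1]$. The definition of $\widehat d$ and the positive definiteness of $W$ on $\ker A$ give
\[
\omega:=-\nabla\phi_k(x^k)^T\widehat d=\widehat d^{\,T}\big(H+3\mu\nabla^2B(x^k)\big)\widehat d\ge\mu\|\widehat d\|_{x^k}^2.
\]
The right side of \eqref{upper} is then at most $-t\omega+t^2\omega/2\le-t\mu\|\widehat d\|_{x^k}^2/2$. For type LONG with $\tau_k=1$, we have $t=1/(4\|\widehat d\|_{x^k})$, so this bound is at most $-\mu/32$. This proves monotonicity and (i).

In case (ii), $y^k=x^k+\widehat d$. The semidefiniteness claim follows from Lemma~\ref{lem:barrier}(iii). Optimality of $\widehat d$ gives a vector $\lambda$ with
\[
s:=\nabla g(y^k)+A^T\lambda=-\mu\big(\nabla B(x^k)+3\nabla^2B(x^k)\widehat d\,\big).
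\]
Thus $\|s/\mu+\nabla B(x^k)\|_{x^k}^*\le3/4$, and $s\in\cK^*$ by Lemma~\ref{lem:barrier}(ii). For $x\in\Omega$, Lemma~\ref{lem:barrier}(i) now yields
\[
\nabla g(y^k)^T(x-y^k)\ge-s^Ty^k\ge-\mu\big(\sqrt\vartheta+\tfrac34\big)\big(\sqrt\vartheta+\tfrac14\big)\ge-3\mu\vartheta\ge-\rho^2/16.
\]
The second inequality in \eqref{gap} follows from \eqref{proj}.
\end{proof}

A descent point returned by the oracle may lie on the boundary of $\cK$. The next lemma shows that moving back into the interior preserves half of the guaranteed decrease.

\begin{lemma}\label{lem:escape}
Suppose that $x^k\in\Oo$ and Step 4(b) is executed. Then $x^{k+1}\in\Oo$, $\|x^{k+1}-a\|\le2r$, and
\[
\phi_k(x^{k+1})\le\phi_k(x^k)-\gamma\rho^2/16.
\]
\end{lemma}

\begin{proof}
Since $\|y^k-a\|<r$, we have $\tau_k=1$. Let $x$ be the returned point. Theorem~\ref{thm:oracle}(i) and \eqref{gap} give $\|x-y^k\|\le3\rho\le r$. The first two claims follow, as $x\in\Omega$ and $y^k\in\Oo$.

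Because $g$ is quadratic and $\|H\|\le1$,
\begin{align*}
g(x^{k+1})&\le(1-\alpha)g(x)+\alpha g(y^k)+\tfrac\alpha2\|x-y^k\|^2\\
&\le g(y^k)-(1-\alpha)\gamma\rho^2/8+9\gamma\rho^2/400\le g(y^k)-\gamma\rho^2/10.
\end{align*}
By Lemma~\ref{lem:barrier}(iv), $\mu B(x^{k+1})\le\mu B(y^k)+\gamma\rho^2/32$. Adding these inequalities and using $\phi_k(y^k)\le\phi_k(x^k)$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Delta$ be given by \eqref{Delta}, and let $D_\Omega=\max\{1,\operatorname{diam}\Omega\}$. The following statements hold for Algorithm~\ref{alg:main}.
\begin{enumerate}[{\rm (i)}]
\item It evaluates $\nabla f$ and $\nabla^2f$ at no more than
\[
K_1=1+3072L^2\Delta\,\epsilon^{-3/2}
\]
points, all of which lie in $\Oo$.
\item It stops after at most $K_2$ calls of Algorithm~\ref{alg:oracle} and $K_3$ iterations, where
\[
K_2=1+\frac{16\Delta}{\gamma\rho^2}=1+\tO(nL^2\Delta\,\epsilon^{-3/2}),\qquad
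K_3=1+\frac{48\Delta}\mu=1+\tO(n\vartheta L^2\Delta\,\epsilon^{-3/2}).
\]
\item Its output is an $(\epsilon,\sqrt\epsilon)$-CSOSP of \eqref{prob}.
\item Its output satisfies \eqref{HL} with $\epsilon_g=D_\Omega\epsilon$ and $\epsilon_H=D_\Omega^2\sqrt\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) and (ii). By induction with Lemmas~\ref{lem:step} and \ref{lem:escape}, every iterate lies in $\Oo$, and $x^{k+1}$ is within $2r$ of the center used in iteration $k$. For $x\in\Omega$ with $\|x-a\|\le2r$, Taylor's formula and $Lr=\gamma$ give
\begin{equation}\label{model}
f(x)\le g_a(x)-\frac\gamma2\|x-a\|^2+\frac L6\|x-a\|^3\le g_a(x)-\frac\gamma6\|x-a\|^2.
\end{equation}
Put $V_k=\phi_k(x^k)$. Then $V_k\ge f(x^k)+\mu B(x^k)$, with equality for $k=0$. Since $\mu\vartheta\le\epsilon$, it follows that $V_0-V_k\le\Delta$ for all $k$.

If the center is reset in iteration $k+1$, then \eqref{model} gives $V_{k+1}\le\phi_k(x^{k+1})-\gamma r^2/6$. Otherwise $V_{k+1}=\phi_k(x^{k+1})$. In particular, $\{V_k\}$ is nonincreasing, and there are at most $6\Delta/(\gamma r^2)=K_1-1$ resets. Derivatives of $f$ are needed only at the centers, so (i) holds.

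Each nonterminal iteration falls into one of three cases.
\begin{itemize}
\item The oracle is called. Then $V_k-V_{k+1}\ge\gamma\rho^2/16$ by Lemma~\ref{lem:escape}.
\item $\|y^k-a\|=r$. Then the center is reset in the next iteration, so $V_k-V_{k+1}\ge\gamma r^2/6$.
\item $\|y^k-a\|<r$ and the type is NC or LONG. Then $\tau_k=1$, so $V_k-V_{k+1}\ge\mu/48$ by Lemma~\ref{lem:step}(i).
\end{itemize}
All three decreases are at least $\mu/48$. This proves (ii).

(iii) Let $x$ be the output, let $g=g_a$ be the last model, and put $z=x-\nabla g(x)$. Since $\|x-a\|<r$ and $L\ge1$,
\begin{equation}\label{errors}
\|\nabla f(x)-\nabla g(x)\|\le Lr^2/2+\gamma r\le3\gamma^2/2,\qquad \|\nabla^2f(x)-H\|\le2\gamma.
\end{equation}
Combining this with \eqref{gap} gives \eqref{first} with $\epsilon_g=2\gamma^2\le\epsilon$. Using $\gamma\le1/8$, the same two estimates give
\[
\|P(z)-q(x)\|\le\sqrt2\|x-\Pi(z)\|+3\gamma^2/2\le\gamma/4.
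\]
Let $\Phi$ be a relation on $\bB(q(x),\sqrt\epsilon)$. As $\sqrt\epsilon=8\gamma$, this ball contains $\bB(P(z),4\rho)$, so Theorem~\ref{thm:oracle}(ii) applies. The gradients of $\Phi$ at $q(x)$ and $P(z)$ have norm at most one and differ by at most $\gamma/4$. The matrix of $\cC_H$ has norm at most $3/2$. Hence
\[
\cC_{\nabla^2f(x)}\big(\nabla\Phi(q(x))\big)\ge\cC_H\big(\nabla\Phi(P(z))\big)-\tfrac34\gamma-2\gamma\ge-5\gamma\ge-\sqrt\epsilon,
\]
which is \eqref{second}.

(iv) Apply conic strong duality to $\min_{y\in\Omega}\nabla f(x)^Ty$, which satisfies Slater's condition. By \eqref{first}, there is $\lambda$ such that $s=\nabla f(x)+A^T\lambda\in\cK^*$ and $s^Tx\le D_\Omega\epsilon$. By Lemma~\ref{lem:barrier}(ii), $s^T(x-d)\ge0$ whenever $\|d\|_x\le1$. Thus $\|s\|_x^*\le D_\Omega\epsilon$.

The same lemma gives $\|d\|\le D_\Omega\|d\|_x$ for $d\in\ker A$. For such $d$, Lemma~\ref{lem:step}(ii) and \eqref{errors} imply
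\[
d^T\nabla^2f(x)d\ge-2\gamma\|d\|^2-4\mu\|d\|_x^2\ge-D_\Omega^2\sqrt\epsilon\,\|d\|_x^2.\qedhere
\]
\end{proof}

\subsection{Operation complexity}

It remains to account for the projections. We use the following result from \cite[Section~3.2]{NN94}. Suppose that a bounded convex set has a $\vartheta$-self-concordant barrier, and that a starting point with asymmetry coefficient $\chi>0$ is given. Path following then minimizes a convex quadratic function, to within a fraction $\delta\in(0,1)$ of its range on the set, in $\cO(\sqrt\vartheta\ln(2\vartheta/(\chi\delta)))$ Newton steps.

We apply this result in the affine hull of $\Omega$, starting from $x^0$. Here $\chi$ is the largest number such that $x^0-\chi(\Omega-x^0)\subseteq\Omega$. Every point $z'$ that is projected lies within $U_g+1$ of $\Omega$, where $U_g=\max_\Omega\|\nabla f\|$. The range of $\|\cdot-z'\|^2$ on $\Omega$ is thus at most $(D_\Omega+U_g+1)^2$. Consequently, one inexact projection takes $\tO(\sqrt\vartheta)$ Newton steps. The hidden factor is logarithmic in $n$, $\vartheta$, $L$, $1/\epsilon$, $D_\Omega$, $U_g$ and $1/\chi$.

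\begin{theorem}\label{thm:oper}
Algorithm~\ref{alg:main} can be implemented deterministically with at most $K_1$ evaluations of $\nabla f$ and $\nabla^2f$, and with
\[
\tO\Big((n\vartheta+n^2\sqrt\vartheta)\,(1+L^2\Delta\,\epsilon^{-3/2})\Big)
\]
Cholesky factorizations of order at most $2n$. Each factorization is accompanied by at most one evaluation of $\nabla B$ and $\nabla^2B$ and by $\cO(n^3)$ further operations.
\end{theorem}

\begin{proof}
Step 2 needs at most two factorizations in a fixed basis of $\ker A$. By Theorem~\ref{thm:oracle}, each oracle call needs at most $N+1$ factorizations of order $2n$ and $\tO(n)$ inexact projections. The total is $\cO(K_3)+\tO(n\sqrt\vartheta K_2)$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{remark}
\begin{enumerate}[{\rm (i)}]
\item By Proposition~\ref{prop:saddle}, $\cO(1+L^2\Delta\kappa^{-3})$ evaluations suffice to obtain an approximate KKT point at distance at least $\kappa/(10L)$ from every $\kappa$-saddle. This holds however irregular $\Omega$ is elsewhere.
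\item The exponent $3/2$ in Theorem~\ref{thm:main}(i) cannot be improved in a dimension-free bound. The hard functions in the randomized lower bound of \cite{CDHS20} are sums of a Lipschitz function and a positive multiple of $\|x\|^2$. For fixed $L$, their Hessians have norm $\cO(\sqrt\epsilon)$. Restrict them to a sufficiently large ball, which is a section of a second-order cone. Then \eqref{first} fails within distance one of the boundary, and elsewhere it implies $\|\nabla f(x)\|\le\epsilon$. Their lower bound of order $\epsilon^{-3/2}$ therefore applies.
\item The stronger conclusion has a cost relative to \cite{HL23}. We assume a bounded feasible set, known smoothness constants, and Euclidean rather than local-norm Lipschitz continuity of $\nabla^2f$. We also use full Hessians, and our factorization count is polynomial in $n$.
\item Our first-order test \eqref{first} differs from the Moreau envelope test in \cite{DDD22}, so the exponents of the two papers are not directly comparable. The threshold $\epsilon_0$ in Theorem~\ref{thm:generic} depends on the instance, and we do not bound it.
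\end{enumerate}
\end{remark}

\appendix
\section{Hardness of testing all feasible arcs}

It is natural to ask whether relations can be replaced by arbitrary feasible arcs through a KKT point. Call a KKT point $x^*$ a \emph{$\kappa$-arc saddle} if there is a parabola $c(s)=x^*+su+s^2w$, with $\|u\|=1$ and $\|w\|\le1$, such that $c([-1,1])\subseteq\Omega$ and $(f\circ c)''(0)\le-\kappa$. The following reduction, in the spirit of \cite{MK87,AZ22}, shows that the guarantee of Proposition~\ref{prop:saddle} cannot be achieved efficiently for this class.

\begin{theorem}
Consider instances of \eqref{prob} satisfying Assumption~\ref{as}, with quadratic $f$ and with $\cK$ defined by second-order cone constraints. Unless {\rm P}$=${\rm NP}, no algorithm running in time polynomial in the input size, $1/\epsilon_g$ and $1/\kappa$ always returns a feasible point that satisfies \eqref{first} and is at distance at least $\kappa/10$ from every $\kappa$-arc saddle.
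\end{theorem}

\begin{proof}
Take a simple graph with $k$ vertices and Laplacian $\Lambda$, and an integer $\ell\in[1,k^2]$. It is NP-complete to decide whether the graph has a cut of size at least $\ell$. Set $\beta=1/(2\ell-1)$ and
\[
\Omega=\{(y,t)\in\bR^k\times\bR:y_i^2\le t\le1\ \ \forall i\},\qquad f(y,t)=\frac1{2k}\Big(t-\frac\beta4y^T\Lambda y\Big).
\]
Homogenizing $\Omega$ puts the problem in the form \eqref{prob}. Since $\|\Lambda\|\le k$, Assumption~\ref{as} holds. The origin is a KKT point. Let $\kappa=\beta/k^2$ and $\epsilon_g=\beta^2\kappa^2/(1000k^3)$.

Suppose that $e\in\{1,-1\}^k$ defines a cut of size at least $\ell$. Along $c(s)=(se/\sqrt k,s^2/k)$ we have $(f\circ c)''(0)\le(1-\beta\ell)/k^2$. To obtain a negative value, replace the coefficient $\beta/4$ in $f$ by $\beta/2$; that is, use the objective
\[
f(y,t)=\frac1{2k}\Big(t-\frac{y^T\Lambda y}{4\ell-2}\Big)
\]
for the reduction. Assumption~\ref{as} still holds, the origin is still a KKT point, and now $(f\circ c)''(0)\le(1-2\beta\ell)/k^2=-\kappa$. The origin is thus a $\kappa$-arc saddle, and the output $x$ must satisfy $\|x\|\ge\kappa/10$.

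Suppose instead that every cut has size at most $\ell-1$. On $\Omega$ we then have $y^T\Lambda y\le4(\ell-1)t$, and hence $2kf(y,t)\ge\beta t$. Let $x=(y,t)$ be the output, and put $x'=((1-\beta)y,(1-\beta)^2t)\in\Omega$. Then $\|x'-x\|\le2k$ and
\[
2k\,\nabla f(x)^T(x'-x)=-\beta\big(4kf(x)-\beta t\big)\le-\beta^2t.
\]
Condition \eqref{first} gives $t\le4k^2\epsilon_g/\beta^2$, so $\|x\|^2\le2kt<\kappa^2/100$. Comparing $\|x\|$ with $\kappa/10$ therefore decides the cut problem.
\end{proof}

\end{document}
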